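# A Sharp SINR Threshold for Optimal Recovery of a Source in Noisy ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Independent Component Analysis (ICA) with Gaussian noise, the distribution of the data determines the demixer with the best Signal to Interference plus Noise Ratio (SINR). The PEGI algorithm of Voss, Belkin and Rademacher computes it from exact cumulants. We determine when this guarantee can be kept with polynomially many samples for one source of interest, assuming no bound on the conditioning of the mixing matrix and only a moment bound on the other sources. Every non-Gaussian source law with an exponential moment has a critical SINR, given by an extremal problem on the real zeros of its characteristic function. Above it, $n\cdot\mathrm{poly}(1/\epsilon)$ samples in dimension $n$ suffice to come within $\epsilon$ of the optimum. Below it, a loss remains even with $\exp(n^\alpha)$ samples, for any $\alpha<1$. The critical SINR is at least $1/3$ ($-4.77$ dB) for every law. It equals $1/3$ for symmetric binary and uniform sources, and it is infinite for Laplace and exponential sources.

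Our second result measures the loss that remains for the latter sources. At SINR $\gamma$, with $q$ bounded moments, the minimax excess mean squared error is of exact order $\gamma^{-q}$, from polynomial up to nearly exponential sample sizes.

## 1 Introduction

Independent Component Analysis seeks to recover independent signals from an unknown linear mixture. In the noisy model, one sees $N$ independent copies of an $n$-dimensional vector $X=AS+\eta$. The coordinates $S_1,\dots,S_m$ of $S$ are independent, and $\eta$ is Gaussian with unknown covariance. A source is estimated by $\langle b,X\rangle$, and the demixer $b$ is judged by its SINR.

Voss, Belkin and Rademacher [14] showed that $\mathrm{cov}(X)^{-1}A_k$ is SINR optimal for $S_k$, however the data are split into signal and noise. Their algorithm PEGI finds the direction of each column $A_k$ from fourth cumulants. It is therefore optimal in the limit of infinitely many samples, whereas FastICA and JADE retain a bias.

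We ask how far this guarantee can be strengthened. The standard finite sample bounds for noisy ICA depend on the conditioning of the whole mixture. One very faint source can ruin such a bound while having almost no effect on the SINR of the source we want. Since SINR is defined one source at a time, it is natural to hope that *a source with good optimal SINR can be demixed almost optimally from polynomially many samples, however the remaining sources are mixed*.

We show that this holds above a critical SINR (section 3) and fails below it (section 2). The reason is geometric. A real zero of the characteristic function of $S_1$ makes the characteristic function of $X$ vanish on a hyperplane normal to $A_1$. To conceal $A_1$, the interference must erase all these hyperplanes, and that takes a definite amount of power. Once they are erased, arbitrarily little additional power conceals a small rotation of $A_1$.

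Some laws have no real zeros. For them, the removal of bias achieved in [14] cannot be made uniform at any SINR. In section 4 we find the exact order of the unavoidable bias for a class which includes the Laplace, exponential and asymmetric Bernoulli laws.

### 1.1 The Critical SINR

**Notation:** All signals are real. We write $\phi_Y$ for the characteristic function of $Y$, and $\hat f(\xi)=\int e^{i\xi x}f(x)\,dx$. Angles are taken between lines. The kurtosis of $Y$ is $\kappa_4(Y)/\mathrm{var}(Y)^2$. Positive constants $c,C$ may change from line to line. They never depend on the dimension, the sample size, or the number of demixers returned.

Fix an integer $q\ge4$ and $K\geq1$. Let $\mathcal M_n$ be the class of noisy ICA models in $\mathbb R^n$ such that $m\le n$, the covariance $\Sigma=\mathrm{cov}(X)$ is nonsingular, the noise is centered and independent of $S$, and
$$\mathbb ES_k=0,\qquad \mathbb ES_k^2=1,\qquad \mathbb E|S_k|^q\le K\qquad\text{for all }k.$$
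The source of interest is $S_1$. Define
$$\mathrm{SINR}(b)=\frac{\langle b,A_1\rangle^2}{b^T\Sigma b-\langle b,A_1\rangle^2},\qquad \mathrm{Loss}(b)=\frac1{\mathrm{SINR}(b)}-\frac1{\mathrm{SINR}^*},$$
where $\mathrm{SINR}^*=\max_b\mathrm{SINR}(b)$. The loss is the excess mean squared error when demixers are scaled to unit gain on $S_1$. Both quantities are invariant under linear changes of coordinates. When $\Sigma=I$, we have $\|A_1\|\le1$, and substitution gives
$$\mathrm{SINR}^*=\frac{\|A_1\|^2}{1-\|A_1\|^2},\qquad \mathrm{Loss}(b)=\frac{\tan^2\angle(b,A_1)}{\|A_1\|^2}.\tag{1}$$
The order of the sources is not identifiable. We therefore let an estimator return $L$ demixers and charge it only the smallest of their losses. A square demixing matrix is the case $L=n$.

Throughout, $\mu$ is a centered, non-Gaussian law of unit variance with $\int e^{c|s|}\mu(ds)<\infty$ for some $c>0$. Let $\mathcal M_n(\mu,\gamma)$ consist of the models in $\mathcal M_n$ with $S_1\sim\mu$ and $\mathrm{SINR}^*\ge\gamma$.

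Let $Z$ be the set of real zeros of $\phi_\mu$. It is symmetric. Its points are isolated and have finite multiplicity, since $\phi_\mu$ is real analytic. It misses $[-1,1]$, since $\mathrm{Re}\,\phi_\mu(t)\ge1-t^2/2$. Call a random variable $W$ of finite variance *admissible* if $\phi_W=\phi_W'=\phi_W''=0$ on $Z$. The *critical SINR* is
$$\gamma_*(\mu)=\frac1{\inf\{\mathrm{var}(W): W\text{ is admissible}\}}.\tag{2}$$

**Proposition 1.** *For every $\mu$ we have $\gamma_*(\mu)\ge1/3$. Equality holds if $\mu$ is uniform on an interval or on $M\ge2$ equally spaced points. If $Z$ is empty, as for the Laplace, exponential and asymmetric Bernoulli laws, then $\gamma_*(\mu)=\infty$. Every value in $[1/3,\infty]$ occurs.*

The proof is in appendix A.

### 1.2 Related Work and Contributions

Arora et al. [2] and Goyal, Vempala and Xiao [6] proved polynomial sample bounds for noisy ICA. These involve the least singular value of $A$ or of a Khatri–Rao power of $A$. In the noise-free square model, whitening removes this dependence, and Auddy and Yuan [3] found the minimax rate.

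The closest lower bounds concern many sources in fixed dimension. Anderson et al. [1] constructed exponentially close noisy ICA models with different columns. Their sources are Poisson with instance-dependent parameters, and their theorem does not keep any source at a prescribed SINR. Xiao et al. [16] proved an exponential lower bound for $m$ equally spaced columns in the plane. There every source has optimal SINR $2/(m-2)$, which tends to zero. They also use zero lines of the characteristic function for local estimation. Our lower bound concerns a source of any prescribed law $\mu$ at constant SINR, and it holds up to the exact point at which recovery becomes possible. We know of no earlier threshold of this kind.

Another line of work bounds the bias of particular methods. Koldovský and Tichavský [8] treat variants of FastICA. Schniter and Johnson [12] bound the loss of constant modulus receivers, for sources of negative kurtosis, by a quantity of order $\gamma^{-2}$. Theorem 8 gives $\gamma^{-4}$ with four moments and $\gamma^{-q}$ with $q$ moments, together with a matching lower bound for all estimators.

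Several of our tools are borrowed. Turning a signed combination into the rates of Poisson sources follows [1], and signed Lévy measures are studied in [9]. It is classical that a compactly supported characteristic function can conceal differences between other factors [5, XV.2]. Lemma 3 combines a Ditkin-type approximation [10] with a correction which restores positivity. The upper bounds use minimum distance estimation [4] and the finite differences familiar from the Darmois–Skitovich theorem [7]. For the uniform law, the factor 3 in Proposition 1 is closely related to the optimality of triangular dither [15].

## 2 Hiding a Source Below the Critical SINR

**Theorem 2.** *Let $0<\gamma<\gamma_*(\mu)$ and $0<\alpha<1$. There are $K_0,n_0,c>0$, depending only on $\mu,\gamma,q,\alpha$, with the following property. Suppose that $K\ge K_0$, $n\ge n_0$, $L\le n$ and $N\le\exp(n^\alpha)$. For every estimator returning $L$ demixers from $N$ samples, there is a model in $\mathcal M_n(\mu,\gamma)$ on which its loss is at least $c/L^2$ with probability at least $2/3$.*

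*The model can be taken to have $A$ square and invertible, $\kappa_4(S_k)\ge1$ for $k\ge2$, and $\mathrm{SINR}(e_1)\ge\gamma$.*

Taking $L=n$ rules out any sample bound polynomial in $n$ and $1/\epsilon$ for reaching loss $\epsilon$. For bounded $L$ the loss is a constant, even though the estimator knows in advance a demixer with SINR at least $\gamma$. If $\mu$ has nonzero kurtosis, these models satisfy the assumptions of PEGI.

### 2.1 Hiding a Poisson Source

Fix $\beta\in(\alpha,1)$. We use three standard facts about the Gevrey class of order $1/\beta$ [11, Chapter 1]. It contains cutoff functions equal to 1 near any compact set and supported in any prescribed neighborhood of it. It is closed under multiplication by real analytic functions. Its compactly supported members have Fourier transforms bounded by $Ce^{-c|s|^\beta}$.

Choose a real even function $\Phi$ such that $\hat\Phi$ is a cutoff in this class, equal to 1 on $[-2,2]$ and supported in $[-3,3]$. Then $|\Phi(s)|+|\Phi'(s)|\le Ce^{-c|s|^\beta}$. The Fourier series of $\hat\Phi(\xi)e^{i\tau\xi}$ on $[-\pi,\pi]$ gives
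$$\sum_{k\in\mathbb Z}\Phi(\tau-k)e^{ik\xi}=e^{i\tau\xi}\qquad(|\xi|\le2,\ \tau\in\mathbb R).$$
Evaluating and differentiating at $\xi=0$ yields $\sum_k\Phi(\tau-k)=1$ and $\sum_kk\Phi(\tau-k)=\tau$. With $\Xi(z)=e^{iz}-1-iz$, it follows that
$$\sum_k\Phi(\tau-k)\,\Xi(z+k\xi)=\Xi(z+\tau\xi)\qquad(|\xi|\le1).\tag{3}$$

The function $\Xi$ is the log characteristic function of a centered Poisson source. Suppose that its column moves from $(1,0)^T$ to $(1,\theta)^T$. By (3), at frequencies $(x,y)$ with $|y|\le1$, this has the same effect as adding Poisson sources with columns $(1,k)^T$ and signed rates $\Phi(\theta-k)-\Phi(-k)$. If faint sources with these columns are already present, we can adjust their rates to cancel the move. One further source, with column $(0,1)^T$ and characteristic function supported in $[-1,1]$, erases all other frequencies.

### 2.2 Hiding a General Source

A general $\phi_\mu$ has no logarithm at its zeros. We add an interferer which removes those frequencies.

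A *mask* for $\mu$ is a centered random variable $W$ with two properties. First, either $W=0$, or $W$ has finite moments of all orders and kurtosis at least 1. Second, for all $x$ within some fixed positive distance of $\mathrm{supp}\,\phi_W$,
$$\phi_\mu(x)=\exp\Big(-\frac{\sigma^2x^2}2+\int\Xi(sx)\,\nu(ds)\Big),\tag{4}$$
where $\sigma^2\ge0$ and $\nu$ is a real signed Lévy measure with $\int s^2e^{c|s|^\beta}|\nu|(ds)<\infty$ for some $c>0$.

**Lemma 3.** *If $\gamma<\gamma_*(\mu)$, then $\mu$ has a mask with $\mathrm{var}(W)<1/\gamma$.*

We defer the proof to appendix B. There we also construct a centered variable $V$ with finite moments of all orders, kurtosis at least 1, and $\mathrm{supp}\,\phi_V\subset[-1,1]$. Since $\phi_V(1)=0$, its variance is at least 2.

In the next two propositions, constants may depend on $\mu,q,\alpha,\beta$ and the mask, but not on $\delta$.

**Proposition 4.** *Let $W$ be a mask, let $0<\delta\le1$, and put $\theta_0=c_0\delta^{q/2}$ for a small constant $c_0$. For $0\le\theta\le\theta_0$ there are random vectors*
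$$X_\theta=\binom1\theta S_1+\binom10W+\binom01V+\sum_{j\ge0}\sum_{k\in\mathbb Z}\binom1{k2^{-j}}U^\theta_{jk}+\eta_\theta,\tag{5}$$
*with independent centered terms and $S_1\sim\mu$, such that:*

1. *The law of $X_\theta$ does not depend on $\theta$.*
2. *The noise $\eta_\theta$ is Gaussian, $\frac\delta4I\preceq\mathrm{cov}(\eta_\theta)\preceq\delta I$, and its first coordinate has variance $\delta/2$.*
3. *$\mathrm{var}(U^\theta_{jk})\le C\delta e^{-c(2^{j\beta}+|k|^\beta)}$ and $\sum_{j,k}(1+k^2)\mathrm{var}(U_{jk}^\theta)\le\delta/2$.*
4. *Each $U_{jk}^\theta$ has kurtosis at least 1. After scaling to unit variance, its $q$th absolute moment is bounded by a constant depending only on $q$.*

*Proof.* Let $\nu_0$ be the restriction of $\nu$ to $|s|\le1$. For $j\ge1$, let $\nu_j$ be its restriction to $2^{j-1}<|s|\le2^j$. Put
$$\psi_j(x)=\int\Xi(sx)\,\nu_j(ds),\qquad m_j=\int s^2|\nu_j|(ds)\le Ce^{-c2^{j\beta}},$$
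and let $c_{jk}(\theta)=\Phi(2^j\theta-k)-\Phi(-k)$.

Apply (3) with $z=sx$ and $\xi=sy2^{-j}$, once with $\tau=2^j\theta$ and once with $\tau=0$. Subtracting and integrating against $\nu_j$ gives
$$\psi_j(x+\theta y)-\psi_j(x)=\sum_kc_{jk}(\theta)\,\psi_j(x+k2^{-j}y)\qquad(|y|\le1).\tag{6}$$

For $\theta\le\theta_0\le1$ we have $|c_{jk}(\theta)|\le\theta_0d_{jk}$, where
$$d_{jk}=2^j\max_{0\le\tau\le2^j}|\Phi'(\tau-k)|\le C2^j e^{c'2^{j\beta}-c'|k|^\beta}.$$
The last bound holds for every sufficiently small $c'>0$, because $|k|^\beta\le|\tau-k|^\beta+\tau^\beta$. Taking $c'$ small, we find constants $c_1,C_1$ such that
$$4^{qj}d_{jk}m_j\le\omega_{jk}:=C_1e^{-c_1(2^{j\beta}+|k|^\beta)}.$$
As $|\Xi(z)|\le z^2/2$, this also justifies the interchange in (6) and shows that (6) may be summed over $j$.

Let $P^\theta_{jk}$ be the centered infinitely divisible variable with no Gaussian part and with Lévy measure
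$$\theta_0d_{jk}|\nu_j|-c_{jk}(\theta)\nu_j\ \ge0.$$
Its cumulants of orders $2,\dots,2q$ have modulus at most $2\theta_0\omega_{jk}$, which is at most 1 for small $c_0$. Moments are polynomials in cumulants with no constant term. Hence its moments of orders 2 and $2q$ are at most $C\theta_0\omega_{jk}$. So is its $q$th absolute moment, since $|s|^q\le s^2+s^{2q}$.

Set $\sigma_{jk}^2=c_2\delta\,\omega_{jk}^{2/q}$, with $c_2$ chosen so that $\sum(1+k^2)\sigma_{jk}^2\le\delta/3$. Then $\sigma_{jk}^q=(c_2\delta)^{q/2}\omega_{jk}$. For small $c_0$ we therefore have
$$\max\big(\mathbb E|P^\theta_{jk}|^2,\ \mathbb E|P_{jk}^\theta|^q\big)\le\tfrac12\sigma_{jk}^q.$$
Define $U^\theta_{jk}=\sigma_{jk}Y_{jk}+P^\theta_{jk}$, where the $Y_{jk}$ are independent Laplace variables of unit variance. The variance of $U^\theta_{jk}$ lies in $[\sigma_{jk}^2,\frac32\sigma_{jk}^2]$. Its fourth cumulant is at least $3\sigma_{jk}^4$, and its $L^q$ norm is at most $(\|Y_{jk}\|_q+1)\sigma_{jk}$. This proves claims 3 and 4, and shows that (5) converges in $L^2$.

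Next, set
$$\mathrm{cov}(\eta_\theta)=\frac\delta2I-\sigma^2\begin{pmatrix}0&\theta\\\theta&\theta^2\end{pmatrix}.$$
Claim 2 holds for small $c_0$, since $\theta\le c_0\delta$.

Finally, consider $\phi_{X_\theta}(x,y)$. If $\phi_W(x)\phi_V(y)=0$, it is zero for every $\theta$. Otherwise $|y|\le1$, and for small $c_0$ formula (4) applies at $x+\theta y$. The factors which depend on $\theta$ then multiply to the exponential of
$$-\frac{\sigma^2}2(x+\theta y)^2+\frac{\sigma^2}2(2\theta xy+\theta^2y^2)+\sum_j\psi_j(x+\theta y)-\sum_{j,k}c_{jk}(\theta)\psi_j(x+k2^{-j}y).$$
By (6), this equals $-\sigma^2x^2/2+\sum_j\psi_j(x)$. Claim 1 follows. $\square$

### 2.3 Passing to Square Models

**Proposition 5.** *Let $W$ be a mask, let $0<\delta\le1$, and put $\gamma'=1/(\mathrm{var}(W)+\delta)$. Suppose that $K\ge K_0$, $n\ge n_0$, $L\le n$ and $\max(N,\delta^{-q})\le\exp(n^\alpha)$. Every estimator returning $L$ demixers has loss at least $c\delta^q/L^2$, with probability at least $2/3$, on some model in $\mathcal M_n(\mu,\gamma')$. This model has $A$ invertible, $\kappa_4(S_k)\ge1$ for $k\ge2$, and $\mathrm{SINR}(e_1)\ge\gamma'$.*

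*Proof.* Let $M=n/\log^2n$. In (5), keep the $O(M\log M)=o(n)$ pairs with $2^j\le M$ and $|k|\le M$. Keep enough further pairs that exactly $n$ sources remain, and scale each source to unit variance. Their $q$th absolute moments are bounded by a constant $K_0$.

The discarded part $R$ is independent of the rest, and $\mathbb E\|R\|^2\le C\delta e^{-cM^\beta}$. Translating $\eta_\theta$ by a vector $r$ changes its law by at most $\|r\|/\sqrt\delta$ in total variation. Discarding $R$ thus changes the law of $X_\theta$ by at most $Ce^{-cM^\beta}$.

The remaining $2\times n$ mixing matrix has rank 2. Complete it to an invertible matrix with $n-2$ arbitrarily small rows, and put independent standard Gaussian noise on the new coordinates. Call the resulting law $Q_\theta$ and its covariance $\Sigma_\theta$. Claims 2 and 3 give $\mathrm{SINR}(e_1)\ge\gamma'$.

Let $Q_*$ be the product of the common law of the $X_\theta$ with $\mathcal N(0,I_{n-2})$, and let $\Sigma_*$ be its covariance. Evaluating (5) at $\theta=0$ shows that $I\preceq\Sigma_*\preceq CI$. Put $\tau_n=\exp(-3n^\alpha)$. Since $\beta>\alpha$, for large $n$ and small enough added rows we have
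$$\mathrm{TV}(Q_\theta,Q_*)\le\tau_n,\qquad\|\Sigma_\theta-\Sigma_*\|\le\tau_n,\qquad\|A_1-(e_1+\theta e_2)\|\le\tau_n.$$

The optimal demixer $b_\theta=\Sigma_\theta^{-1}A_1$ is therefore within $C\tau_n$ of $\Sigma_*^{-1}(e_1+\theta e_2)$. All these covariances have bounded condition number. Together with (1), this gives
$$\angle(b_\theta,b_{\theta'})\ge c|\theta-\theta'|-C\tau_n,\qquad\mathrm{Loss}_\theta(b)\ge c\,\angle(b,b_\theta)^2.$$

Consider the $4L$ parameters $\theta=i\theta_0/(4L)$, $1\le i\le4L$. Our assumptions give $\tau_n=o(\theta_0/L)$. So, for a small constant $c$, no vector has loss below $c\theta_0^2/L^2$ for two of these parameters. A list of $L$ vectors achieves such a loss for at most $L$ of them.

Run the estimator on samples from $Q_*$. For at least one of the $4L$ parameters, it achieves this loss with probability at most $1/4$. On samples from the corresponding $Q_\theta$, the probability is at most $1/4+N\tau_n\le1/3$. $\square$

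*Proof of Theorem 2.* Take the mask from Lemma 3 and apply Proposition 5 with $\delta=\min(1,\,1/\gamma-\mathrm{var}(W))$. $\square$

## 3 SINR Optimal Recovery Above the Critical SINR

We now show that the range of $\gamma$ in Theorem 2 cannot be extended past $\gamma_*(\mu)$. It suffices to fit any noisy ICA model to the data and apply the demixing formula of [14] to the fit. Let $d(P,Q)=\sup_H|P(H)-Q(H)|$, where $H$ ranges over halfspaces. We mark objects of the fitted model with a tilde.

> **Algorithm 1.** Minimum distance demixing.
>
> **Inputs:** the empirical distribution $P_N$, and the parameters $q,K$.
> 1. Choose a model in $\mathcal M_n$ whose law $\tilde P$ minimizes $d(\tilde P,P_N)$ up to an additive $1/N$.
> 2. Return the at most $n$ vectors $\tilde\Sigma^{-1}\tilde A_k$.

The algorithm does not use $\mu$ or $\gamma$. Its analysis applies to every choice in step 1.

**Lemma 6.** *Let the true model, with law $P$, lie in $\mathcal M_n$. Let $N\ge Cn$ and $\zeta=(n/N)^{1/4}$, and use coordinates in which $\Sigma=I$. With probability at least $0.99$, every model in $\mathcal M_n$ with $d(\tilde P,P_N)\le d(P,P_N)+1/N$ satisfies*
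$$\|\tilde\Sigma-I\|\le C\zeta,\qquad|\phi_X(t)-\phi_{\tilde X}(t)|\le C\zeta\|t\|\quad\text{for all }t.\tag{7}$$

*Proof.* Halfspaces have VC dimension $n+1$, so $\mathbb E\,d(P,P_N)\le C\sqrt{n/N}$ [13, section 8.3]. With probability at least $0.99$ we thus have $d(P,\tilde P)\le C\zeta^2$.

In any model of $\mathcal M_n$, additivity of cumulants gives $\mathbb E\langle u,X\rangle^4\le(K+3)(u^T\Sigma u)^2$. Fix a unit vector $u$. Let $F,\tilde F$ be the distribution functions of the two projections onto $u$, and let $s^2$ be the larger of their variances. Then
$$|F(x)-\tilde F(x)|\le C\min(\zeta^2,s^4/x^4).$$
Integrating against $2|x|$ bounds the difference of the variances by $C\zeta s^2$. This gives $s^2\le2$ and the first claim. The second follows from integration by parts, since $\int|F-\tilde F|\le C\zeta^{3/2}$. $\square$

**Theorem 7.** *Let $\gamma>\gamma_*(\mu)$, and let $K$ be arbitrary. There are $c,C>0$, depending only on $\mu,\gamma,q,K$, such that for $N\ge Cn$ and every model in $\mathcal M_n(\mu,\gamma)$, Algorithm 1 has loss at most $C(n/N)^c$ with probability at least $0.99$.*

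*Proof.* Assume $\Sigma=I$ and (7). We may take $\zeta$ to be small, so that $\tilde\Sigma\preceq2I$. Choose $b$ with $\mathrm{SINR}(b)\ge\gamma$ and $\langle b,A_1\rangle=1$. Then $\|b\|^2\le1+1/\gamma$, and $\langle b,X\rangle=S_1+W$, where $W$ is independent of $S_1$ and
$$\mathbb EW^2\le1/\gamma,\qquad\mathbb EW^4\le(K+3)/\gamma^2.$$

**Some zero remains visible.** The laws satisfying these two moment bounds form a weakly compact set. By (2), none of them is admissible. For $j\le2$, the value $\phi_W^{(j)}(t)$ depends continuously on the law in this set, by uniform integrability. Compactness therefore gives a finite set $Z_0\subset Z$ and a constant $c_1>0$, both independent of the model, such that
$$|\phi_W^{(j)}(t_0)|\ge c_1\qquad\text{for some }t_0\in Z_0\text{ and some }j\le2.$$

The first three derivatives of $\phi_W$ are uniformly bounded. Hence, for some $\omega\in\mathbb C$ of modulus 1, we have $\mathrm{Re}(\omega\phi_W^{(j)})\ge c_1/2$ on $T=[t_0-r,t_0+r]$, where $r\in(0,1]$ is a constant. A real function whose first or second derivative is at least $c_1/2$ has modulus at most $\lambda\le1$ on a set of length at most $C\sqrt\lambda$. The case $j=0$ is immediate. Thus
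$$|\{t\in T:|\phi_W(t)|\le\lambda\}|\le C\sqrt\lambda\qquad(\lambda>0).$$

Let $p$ be the largest multiplicity of a zero in $Z_0$. After decreasing $r$, we have $|\phi_\mu(t)|\ge c|t-t_0|^p$ on $T$. Now $\phi_X(tb)=\phi_\mu(t)\phi_W(t)$. Treating the points with $|t-t_0|\le\lambda^{1/(p+2)}$ separately, we obtain
$$|\{t\in T:|\phi_X(tb)|\le\lambda\}|\le C\lambda^{1/(p+2)}.\tag{8}$$

**Few fitted sources can explain this zero.** Let $J=\{k:|\langle\tilde A_k,t_0b\rangle|\ge1/2\}$. Since $\sum_k\tilde A_k\tilde A_k^T\preceq2I$, we have $\|\tilde A_k\|\le\sqrt2$ and $|J|\le8t_0^2\|b\|^2\le J_0$ for a constant integer $J_0$.

Consider $z=t_0b+z'$ with $z'\perp A_1$ and $\|z'\|\le1/4$. Then $\langle A_1,z\rangle=t_0$, so $\phi_X(z)=0$ and $|\phi_{\tilde X}(z)|\le C\zeta$.

For $k\notin J$ we have $|\langle\tilde A_k,z\rangle|\le1$. On $[-1,1]$, every source satisfies $|\phi_{\tilde S_k}(s)|\ge1-s^2/2\ge e^{-s^2}$. The factors of $\phi_{\tilde X}(z)$ coming from these sources and from the noise therefore have a product of modulus at least $\exp(-z^T\tilde\Sigma z)\ge c$. It follows that $J$ is nonempty, and that for every such $z$,
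$$\min_{k\in J}|\phi_{\tilde S_k}(\langle\tilde A_k,z\rangle)|\le\lambda_0:=(C\zeta)^{1/J_0}.\tag{9}$$

**One of their columns is almost parallel to $A_1$.** Let $h$ be the smallest length of the projections onto $A_1^\perp$ of the columns $\tilde A_k$, $k\in J$. We claim that $h\le C\zeta^c$, and may assume $h>0$.

These projections span a space of dimension at most $J_0$. A random unit vector $w$ in that space satisfies $|\langle w,\tilde A_k\rangle|\ge ch$ for all $k\in J$ with positive probability. Fix such a $w$, and put $y_0=\min(1/4,\,r/(3|t_0|))$.

Apply (9) at $z=t_0b+yw$ for $|y|\le y_0$. Some single $k\in J$ satisfies the inequality for all $y$ in a set $E$ of length at least $2y_0/J_0$. Let
$$\rho=\frac{\langle\tilde A_k,w\rangle}{\langle\tilde A_k,b\rangle},\qquad\text{so that}\qquad ch\le|\rho|\le3|t_0|.$$
The $k$th factor of $\phi_{\tilde X}$ has the same value at $(t_0+\rho y)b$ as at $t_0b+yw$. All other factors have modulus at most 1. By (7),
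$$|\phi_X(tb)|\le\lambda_0+C\zeta\le C\lambda_0\qquad\text{for all }t\in t_0+\rho E.$$
The set $t_0+\rho E$ lies in $T$ and has length at least $ch$. Now (8) gives $h\le C\lambda_0^{1/(p+2)}$, proving the claim.

Columns indexed by $J$ have norm at least $c$. So one of them makes an angle at most $C\zeta^c$ with $A_1$. Multiplication by $\tilde\Sigma^{-1}$ changes this angle by at most $C\zeta$. Since $\|A_1\|^2\ge\gamma/(1+\gamma)$, the theorem follows from (1). $\square$

The set $J$ consists of the indices with the largest values of $|\langle\tilde A_k,b\rangle|$. An estimator which is given a $b$ with $\mathrm{SINR}(b)\ge\gamma$ therefore needs to return only $J_0$ demixers. Thus the constant loss which Theorem 2 imposes on bounded lists also disappears above $\gamma_*(\mu)$.

## 4 The Size of the Unavoidable Bias

When $\gamma_*(\mu)=\infty$, it remains to ask how quickly the loss can decrease as the SINR grows. Here the estimator returns a single demixer. To specify which source is wanted, we give it a *pilot* $b_0$ whose SINR exceeds a fixed constant. In this section, constants do not depend on $\gamma$.

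We say that $\mu$ has a *global Lévy representation* if (4) holds for all real $x$, with $\int s^2e^{c|s|}|\nu|(ds)<\infty$ for some $c>0$. Up to centering and scale, examples are:

- the Laplace law, with $\nu(ds)=e^{-|s|}|s|^{-1}ds$;
- the exponential law, with $\nu(ds)=e^{-s}s^{-1}ds$ on $s>0$;
- the Bernoulli law with parameter $p<1/2$, with mass $(-1)^{j-1}j^{-1}(p/(1-p))^j$ at each integer $j\ge1$.

**Theorem 8.** *There are $\gamma_0\ge1$ and $C$, depending only on $\mu,q,K$, such that the following hold on $\mathcal M_n(\mu,\gamma)$ for all $\gamma\ge\gamma_0$.*

*(a) Given $N\ge Cn$ samples and a pilot with $\mathrm{SINR}(b_0)\ge\gamma_0$, an estimator which knows $\mu$ and $\gamma$ achieves*
$$\mathrm{Loss}\le C\big(\gamma^{-q}+\sqrt{n/N}\big)$$
*with probability at least $0.99$.*

*(b) Suppose that $\mu$ has a global Lévy representation, $K\ge K_0(\mu,q)$, $0<\alpha<1$, $n\ge n_0(\mu,q,\alpha)$, and $\max(N,\gamma^q)\le\exp(n^\alpha)$. Then every estimator has loss at least $c\gamma^{-q}$ with probability at least $2/3$ on some model, even if its pilot has SINR at least $\gamma$.*

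In the setting of (b), the minimax loss is thus $\Theta(\gamma^{-q})$ throughout the range $Cn\gamma^{2q}\le N\le\exp(n^\alpha)$.

*Proof.* For (b), $W=0$ is a mask. Apply Proposition 5 with $\delta=1/\gamma$, $L=1$ and the pilot $e_1$.

For (a), restrict the minimization in Algorithm 1 to the models of $\mathcal M_n(\mu,\gamma)$ in which $\mathrm{SINR}(b_0)\ge\gamma_0$. Return $\tilde\Sigma^{-1}\tilde A_1$. The true model is among the candidates, so we may assume $\Sigma=I$ and (7).

Let $X'=\tilde\Sigma^{-1/2}\tilde X$, with columns $A_k'$. Both $X$ and $X'$ have identity covariance. On the unit ball their characteristic functions differ by at most $C\zeta$ and have real part at least $1/2$. Their principal logarithms $\Psi,\Psi'$ therefore differ by at most $C\zeta$ there.

The returned vector makes an angle at most $C\zeta$ with $A_1'$, so it suffices to bound $\vartheta=\angle(A_1,A_1')$. The pilot condition in the two models gives
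$$\vartheta\le C(\gamma_0^{-1/2}+\zeta).\tag{10}$$
We may assume $0<\vartheta\le\pi/4$. Let $u=A_1/\|A_1\|$, and let $w\perp u$ be a unit vector in the plane of $A_1$ and $A_1'$.

Write $\psi=\log\phi_\mu$ on $[-1,1]$. Marcinkiewicz's theorem [7, Lemma 1.4.2] says that a law whose log characteristic function is a polynomial near 0 is Gaussian. So there is $x_0\in[-1/4,1/4]$ with $\psi^{(q+1)}(x_0)\ne0$. Choose $0<h\le1/(2q+2)$ so small that
$$|\psi^{(q+1)}(x)-\psi^{(q+1)}(x_0)|\le\tfrac12|\psi^{(q+1)}(x_0)|\qquad\text{for }|x-x_0|\le(q+1)h.$$
With $\Delta_vF(t)=F(t+v)-F(t)$, define
$$DF=\big(\Delta_{hw}\Delta_{hu}^qF\big)\big(x_0A_1'/\|A_1'\|^2\big).$$
All evaluation points lie in the unit ball, because $\|A_1'\|\ge1/2$. Hence $|D\Psi-D\Psi'|\le C\zeta$.

Each of $\Psi,\Psi'$ is the sum of a quadratic noise term, which $D$ annihilates, and one term for each source. By the moment bound, the $q$th derivative of the log characteristic function of any source is at most $C$ in modulus on $[-1,1]$. A source with column $a$ thus contributes at most $C|\langle a,u\rangle|^q$.

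In the true model, the first source contributes zero, since $w\perp A_1$. Also $\sum_{k\ge2}\langle A_k,u\rangle^2\le1-\|A_1\|^2\le1/\gamma$. Therefore $|D\Psi|\le C\gamma^{-q/2}$.

In the fitted model,
$$\sum_{k\ge2}\langle A_k',u\rangle^2\le1-\|A_1'\|^2\cos^2\vartheta\le1/\gamma+\vartheta^2.$$
So the sources with $k\ge2$ contribute at most $C(\gamma^{-q/2}+\vartheta^q)$ in total. The first source contributes $h^{q+1}\langle A_1',w\rangle\langle A_1',u\rangle^q$ times an average of $\psi^{(q+1)}$ over points within $(q+1)h$ of $x_0$. This has modulus at least $c\vartheta$.

Combining these bounds gives
$$\vartheta\le C(\gamma^{-q/2}+\zeta+\vartheta^q).$$
By (10), the last term can be absorbed into the left side when $\gamma_0$ and $N/n$ are large enough. Then (1) proves (a). $\square$

**On the Scope of These Results.** The upper bounds concern sample size only, and we do not claim that Algorithm 1 is efficient. The case $\gamma=\gamma_*(\mu)$ is left open. In the lower bounds, $\mathrm{cov}(X)$ is well conditioned but $A$ is very badly conditioned, so they are consistent with [2, 6]. They also choose the laws of the interfering sources, subject to a bound on a fixed moment of arbitrarily high order. They do not address narrower classes, such as models in which every source is binary.

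## References

[1] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, and J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014. arXiv:1311.2891.

[2] S. Arora, R. Ge, A. Moitra, and S. Sachdeva. Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. *NIPS*, 2012. arXiv:1206.5349.

[3] A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.

[4] D. L. Donoho and R. C. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 16, 1988.

[5] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.

[6] N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

[7] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

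[8] Z. Koldovský and P. Tichavský. Asymptotic analysis of bias of FastICA-based algorithms in presence of additive noise. Technical report, 2007.

[9] A. Lindner, L. Pan, and K. Sato. On quasi-infinitely divisible distributions. *Transactions of the AMS*, 370, 2018.

[10] H. Reiter and J. D. Stegeman. *Classical Harmonic Analysis and Locally Compact Groups*. Oxford University Press, 2000.

[11] L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces*. World Scientific, 1993.

[12] P. Schniter and C. R. Johnson, Jr. Bounds for the MSE performance of constant modulus estimators. *IEEE Transactions on Information Theory*, 46(7), 2000.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[14] J. Voss, M. Belkin, and L. Rademacher. A pseudo-Euclidean iteration for optimal recovery in noisy ICA. *NIPS*, 2015. arXiv:1502.04148.

[15] R. A. Wannamaker, S. P. Lipshitz, J. Vanderkooy, and J. N. Wright. A theory of nonsubtractive dither. *IEEE Transactions on Signal Processing*, 48(2), 2000.

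[16] W. Xiao, Y. Fang, H. Chen, S. Jia, V. D. Calhoun, and Y. Bi. Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852, 2026.

## A Proof of Proposition 1

The sum of three independent copies of $S_1$ has characteristic function $\phi_\mu^3$, so it is admissible. This gives $\gamma_*(\mu)\ge1/3$. If $Z$ is empty, then $W=0$ is admissible.

For the equality cases, translate and rescale the source to be uniform on $\{0,1/M,\dots,(M-1)/M\}$. Its variance is $(1-M^{-2})/12$. Its zeros are the points $2\pi j$ with $j$ an integer not divisible by $M$. We must show that every admissible $W$ has variance at least $(1-M^{-2})/4$.

Let $U=W\bmod1$. For $r=0,1,2$, consider the finite signed measure $B\mapsto\mathbb E[W^r\mathbf 1_{U\in B}]$ on $\mathbb R/\mathbb Z$. By admissibility, its Fourier coefficients vanish outside $M\mathbb Z$. Each of these three measures is thus invariant under rotation by $1/M$. Taking Radon–Nikodym derivatives, the functions
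$$a(u)=\mathbb E[W\mid U=u],\qquad v(u)=\mathrm{var}(W\mid U=u)$$
are invariant under this rotation almost everywhere. The law of $U$ is itself invariant, so any almost sure statement holds simultaneously at all $M$ rotations of almost every $u$.

An integer-valued variable $Y$ whose mean has fractional part $z$ has variance at least $z(1-z)$. This follows from $\mathbb E(Y-k)(Y-k-1)\ge0$ with $k=\lfloor\mathbb EY\rfloor$. Given $U=u$, the variable $W-u$ is an integer. Hence $v(u)\ge z(1-z)$, where $z$ is the fractional part of $a(u)-u$.

Among the $M$ rotations of $u$, one has $|z-1/2|\le1/(2M)$. By invariance, $v(u)\ge(1-M^{-2})/4$ almost surely. As $\mathrm{var}(W)\ge\mathbb Ev(U)$, the required bound follows.

The uniform law on $[0,1]$ has variance $1/12$ and zero set $2\pi\mathbb Z\setminus\{0\}$. A variable admissible for it is admissible for every finite $M$, so its variance is at least $1/4$.

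Finally, let $B$ be a symmetric sign and $G$ an independent standard Gaussian. For $0<p\le1$, the variable $\sqrt p\,B+\sqrt{1-p}\,G$ has the same zeros as $\sqrt p\,B$. Its critical SINR is therefore $1/(3p)$. $\square$

## B Proof of Lemma 3

For a function or signed measure $f$, write $\|f\|_w=\int(1+x^2)\,|f|(dx)$. This norm satisfies $\|f*f_1\|_w\le2\|f\|_w\|f_1\|_w$.

Take a nonzero, nonnegative, even smooth function supported in $[-1/2,1/2]$. Square its Fourier transform and normalize to obtain a probability density $g$. Then $g$ is even and Schwartz, $g>0$ on $[0,1]$, and $\mathrm{supp}\,\hat g\subset[-1,1]$. Put $g_h(x)=h^{-1}g(x/h)$.

**Adjusting the kurtosis.** If $f$ is a centered Schwartz density, then so is $(1-H^{-3})f+H^{-3}g_H$ for $H\ge1$. As $H\to\infty$, its variance tends to that of $f$ and its fourth moment tends to infinity. Its Fourier transform is supported in $\mathrm{supp}\,\hat f\cup[-1,1]$. Taking $f=g$ gives the variable $V$ of section 2.2. Since $Z$ misses $[-1,1]$, this also lets us ignore the kurtosis requirement while constructing $W$.

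**Widening the zeros.** By (2), there is an admissible $W_0$ with variance below $1/\gamma$. Translation preserves admissibility, so we take $W_0$ centered. Let $\lambda$ be its law. Fix $h$ so small that the density $f=\lambda*g_h$ has second moment below $1/\gamma$. The set $Z_h=Z\cap[-1/h,1/h]$ is finite and symmetric.

Let $k$ be a real even Schwartz function with $\hat k=1$ near 0 and $\mathrm{supp}\,\hat k\subset[-1,1]$. For $t\in Z_h$ and $0<\rho\le1$, set $k_{t,\rho}(x)=e^{-itx}\rho k(\rho x)$. Its transform is $\hat k((\xi-t)/\rho)$. Define
$$R(u,z)=k(u-z)-k(u)+zk'(u)-\tfrac12z^2k''(u).$$
Taylor's theorem for $|z|\le1$, and the triangle inequality for $|z|>1$, give $\|R(\cdot,z)\|_w\le C\min(|z|^3,z^2)$.

Admissibility says that $\mathbb E[W_0^re^{itW_0}]=0$ for $r=0,1,2$. Therefore
$$(\lambda*k_{t,\rho})(x)=e^{-itx}\rho\,\mathbb E\big[e^{itW_0}R(\rho x,\rho W_0)\big].$$
Substituting $u=\rho x$ and using dominated convergence, we get
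$$\|\lambda*k_{t,\rho}\|_w\le C\,\mathbb E\big[W_0^2\min(\rho|W_0|,1)\big]\longrightarrow0\qquad(\rho\to0).$$

Fix $\epsilon>0$. The function $k_\rho=\sum_{t\in Z_h}k_{t,\rho}$ is real. Choose $\rho$ so small that $\hat k_\rho=1$ near $Z_h$ and $\|\lambda*k_\rho\|_w\le\epsilon/2$. Then let $\lambda_1$ be the restriction of $\lambda$ to a bounded interval so large that
$$\|\lambda_1-\lambda_1*k_\rho-\lambda\|_w\le\epsilon.$$
The function $f_1=(\lambda_1-\lambda_1*k_\rho)*g_h$ is real and Schwartz. Its transform $\hat\lambda_1(1-\hat k_\rho)\hat g_h$ has compact support disjoint from $Z$. The error $e=f_1-f$ satisfies $\|e\|_w+\|e'\|_w\le C_h\epsilon$.

**Restoring positivity.** For $j\in\mathbb Z$, let $d_j$ be the maximum of the negative part of $f_1$ on $[j,j+1]$. These numbers decay faster than any power of $|j|$. Since $f\ge0$,
$$d_j\le\max_{[j,j+1]}|e|\le\int_j^{j+1}(|e|+|e'|).$$
Thus $\sum_j(1+j^2)d_j\le C_h\epsilon$. Put
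$$f_2=f_1+\frac1{\min_{[0,1]}g}\sum_jd_j\,g(\cdot-j).$$
This is a nonnegative Schwartz function with $\|f_2-f\|_w\le C_h\epsilon$. The added term has transform supported in $[-1,1]$, so $\mathrm{supp}\,\hat f_2$ is still compact and disjoint from $Z$.

Normalize $f_2$, center it, and adjust its kurtosis. For small $\epsilon$, we obtain the density of a variable $W$ with $\mathrm{var}(W)<1/\gamma$, kurtosis at least 1, and $\mathrm{supp}\,\phi_W$ compact and disjoint from $Z$.

**The representation (4).** The set $\mathbb R\setminus Z$ is a symmetric union of open intervals. On it, choose a real analytic logarithm $\psi$ of $\phi_\mu$ with $\psi(0)=0$ and $\psi(-x)=\overline{\psi(x)}$. Let $\chi$ be a real even Gevrey cutoff of order $1/\beta$, compactly supported in $\mathbb R\setminus Z$ and equal to 1 near $\mathrm{supp}\,\phi_W$.

Then $\chi\psi=\hat\nu$ for a real function $\nu$ with $|\nu(s)|\le Ce^{-c|s|^\beta}$. Since $0\in\mathrm{supp}\,\phi_W$ and $\mu$ is centered, $\hat\nu(0)=\hat\nu'(0)=0$. Hence $\hat\nu(x)=\int\Xi(sx)\nu(s)\,ds$. This is (4), with $\sigma=0$, on a neighborhood of the compact set $\mathrm{supp}\,\phi_W$. $\square$
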